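# Exact criteria for error bounds of monotone affine variational inequalities with second-order cone and semidefinite constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for a local Lipschitz error bound for monotone affine variational inequalities with second-order cone or semidefinite constraints. It applies to the KKT residual at every KKT point, and to the projection residual when the constraint matrix has full row rank. Neither uniqueness nor strict complementarity is assumed. For convex quadratic conic programs, the condition consists of two homogeneous conic linear systems. If some KKT point is strictly complementary, we also determine the exact Hölder exponent at every KKT point, and every rational number in $[1/2,1]$ occurs. Deciding whether a linear second-order cone program has a Lipschitz bound at all its KKT points is coNP-hard.

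*Keywords:* Lipschitz error bound; Hölder error bound; variational inequality; second-order cone; semidefinite cone

## 1. Introduction

Local error bounds underlie many linear convergence proofs for splitting and proximal methods [5,8,13]. For affine variational inequalities (AVIs) over polyhedra, a local Lipschitz error bound always holds [13]. Guo, Zhang and Ren [7] showed that such bounds can fail under second-order cone (SOC) or semidefinite constraints. For SOC constraints they gave a sufficient condition for a Lipschitz bound and, under a full row rank assumption, a Hölder bound with a dimension-dependent exponent. This leaves two questions. Which problems have a Lipschitz bound? What is the true exponent of those that do not?

Several partial answers are known. Ye and Zhou [17] give verifiable sufficient conditions for SOC complementarity systems. Ding, Sun and Zhang [4] characterize robust isolated calmness, a property of isolated KKT points. The theory of noncritical multipliers [9,14] allows many multipliers, but it fixes the primal solution and needs extra assumptions for nonpolyhedral cones. Sturm's theorem [16] gives Hölder bounds for semidefinite optimality systems, with exponent $1/2$ under strict complementarity; see [15] for explicit constants. Strict complementarity is also used in recent linear convergence results [5,11], and related error bounds and growth conditions are studied in [3,12,18]. To our knowledge, no necessary and sufficient condition covers nonunique and degenerate solutions, even for linear SOC programs.

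In this paper, $Q$ is a finite product of half-lines, second-order cones and positive semidefinite cones in a Euclidean space $V$. The problem is to find $x^*\in X=\{x\in\mathbb R^n\mid Ax-b\in Q\}$ with

$$\langle x-x^*,Mx^*+q\rangle\ge0\qquad\forall x\in X.\tag{1}$$

Throughout, $M$ is monotone, that is, $M+M^T\succeq0$. We write $X^*$ for the solution set and $\Pi$ for projections, and put $\Phi(z,\lambda)=z-\Pi_Q(z-\lambda)$. The projection residual and the KKT residual are

$$r(x)=\|x-\Pi_X(x-Mx-q)\|,\qquad r_K(x,\lambda)=\|Mx+q-A^T\lambda\|+\|\Phi(Ax-b,\lambda)\|.$$

We assume that a KKT point, that is, a zero of $r_K$, exists. A residual has an *error bound with exponent* $\theta\in(0,1]$ at one of its zeros if, near that zero, the distance to its zero set is at most a constant times its $\theta$-th power. The bound is *Lipschitz* if $\theta=1$.

The following results hold for $r_K$ with any $A$. They also hold for $r$ when $A$ has full row rank.

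- Theorem 3.4 characterizes the Lipschitz bound at an arbitrary KKT point. The obstructions are solutions of *limits* of linearized problems, taken from the relative interior of the solution set.
- For symmetric $M$, the criterion becomes two explicit conic linear systems. If it fails, no exponent above $1/2$ is valid (Theorem 3.6).
- If a strictly complementary KKT point exists, Theorem 4.2 gives the exact exponent at every KKT point. It is determined by how fast an angle between two subspaces closes near the boundary of the solution set.

For SOC constraints, both answers reduce to finitely many ratios of eigenvalues (Theorem 4.3). Checking the Lipschitz bound at all KKT points at once is nevertheless coNP-hard, even for $M=0$ (Theorem 3.7).

Section 2 gives two examples. Section 3 treats Lipschitz bounds, Section 4 treats Hölder exponents, and Section 5 concludes.

## 2. Two examples with second-order cone constraints

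Let $\mathcal R=\{y\in\mathbb R^3\mid y_1,y_2\ge0,\ 2y_1y_2\ge y_3^2\}$, a rotated second-order cone. The first example is in the spirit of [7, Example 2.1]. It shows that the answer depends on the multiplier.

**Example 2.1.** Let $n=1$, $M=0$, $q=0$, with the constraint $(1,0,x)\in\mathcal R$. The KKT points are $x=0$, $\lambda=(0,\sigma,0)$ with $\sigma\ge0$. Since $r_K(t,0)\le t^2/2$, no exponent above $1/2$ is valid at $\sigma=0$. By Corollary 3.5 below, a Lipschitz bound holds at every $\sigma>0$.

In the second example, the obstruction appears only in a limit.

**Example 2.2.** Fix integers $k>l\ge1$. For $s\in\mathbb R^k$ and $s_0=1$, let $p(s)$ have the blocks $(s_{i-1},s_{i+1},\sqrt2s_i)$, $i=1,\dots,k-1$. Write the affine space of all $p(s)$ as $\{p\mid Gp=f\}$. Choose $a_1,a_2$ with $\langle a_1,p(s)\rangle=s_l$ and $\langle a_2,p(s)\rangle=s_k$.

Let $x=(y,p,v_0,v)$, where $y\in\mathcal R$, $p\in\mathcal R^{k-1}$, and $v_0,v$ are free. Define $F(x)=Mx+q$ by

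$$F_y=(v_0,\langle a_2,p\rangle,0),\quad F_p=G^Tv-v_0a_1-y_2a_2,\quad F_{v_0}=\langle a_1,p\rangle-y_1,\quad F_v=f-Gp.$$

Then $M$ is skew-symmetric and $A$ has full row rank. Every $s\ge0$ with $s_i^2\le s_{i-1}s_{i+1}$ gives a solution $((s_l,0,0),p(s),0,0)$. The choice $s_i=2^{i^2}$ gives a strictly complementary solution. Comparing with it, monotonicity shows that every solution has $y_2=0$, hence $y_3=0$.

Now take $s_i=\tau^i$, $y=(\tau^l,\tau^{2k-l}/2,\tau^k)$ and $(v_0,v)=0$. The vector $\tau^{k-l}(y_2,y_1,-y_3)\in\mathcal R$ is orthogonal to $y$ and differs from $F_y$ by $O(\tau^{2k-l})$. The other components of $F$ are also $O(\tau^{2k-l})$. Hence

$$r(x)=O(\tau^{2k-l}),\qquad \operatorname{dist}(x,X^*)\ge\tau^k .$$

So no exponent above $k/(2k-l)$ is valid at the solution with $s=0$. Corollary 4.4 will show that this value is attained.

## 3. A necessary and sufficient condition for Lipschitz error bounds

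### 3.1. Preliminary

The letters $c,C$ denote positive constants that may change from line to line. In $V\times V$, define

$$\Omega=\{(z,\lambda)\in Q\times Q\mid\langle z,\lambda\rangle=0\},\qquad \mathcal A=\{(Ax-b,\lambda)\mid Mx+q=A^T\lambda\},\qquad S=\mathcal A\cap\Omega.$$

We say that $S$ has an error bound with exponent $\theta$ at $\bar u\in S$ if

$$\operatorname{dist}(w,S)\le C\operatorname{dist}(w,\mathcal A)^\theta\qquad\text{for all }w\in\Omega\text{ near }\bar u.\tag{2}$$

**Lemma 3.1.** *Let $(\bar x,\bar\lambda)$ be a KKT point and $\bar u=(A\bar x-b,\bar\lambda)$. Then (2) is equivalent to the error bound for $r_K$ at $(\bar x,\bar\lambda)$ with exponent $\theta$. If $A$ has full row rank, it is also equivalent to the error bound for $r$ at $\bar x$ with exponent $\theta$.*

**Proof.** The map $\Phi$ is Lipschitz and vanishes on $\Omega$, and $(z-\Phi,\lambda-\Phi)\in\Omega$. Thus $\|\Phi\|$ is comparable to $\operatorname{dist}(\cdot,\Omega)$.

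Since $\theta\le1$, projecting onto $\mathcal A$ or $\Omega$ shows that (2) is equivalent to $\operatorname{dist}(w,S)\le C\|\Phi(w)\|^\theta$ for $w\in\mathcal A$ near $\bar u$. Likewise, the bound for $r_K$ need only be tested on $\mathcal B=\{(x,\lambda)\mid Mx+q=A^T\lambda\}$. The map $(x,\lambda)\mapsto(Ax-b,\lambda)$ is an affine surjection from $\mathcal B$ onto $\mathcal A$, and the KKT set is the preimage of $S$. This proves the first claim.

Let $A$ have full row rank. The projection $x'=\Pi_X(x-Mx-q)$ has a unique multiplier $\lambda'$, which tends to $\bar\lambda$ as $x\to\bar x$. Moreover, $r_K(x',\lambda')=\|(I-M)(x-x')\|\le Cr(x)$. So the bound for $r_K$ implies the bound for $r$.

Conversely, given $(x,\lambda)$, put $\varphi=\Phi(Ax-b,\lambda)$, $x'=x-A^+\varphi$ and $\lambda'=\lambda-\varphi$, where $A^+$ is a right inverse of $A$. Then $x'=\Pi_X(x'-A^T\lambda')$, so $r(x')\le Cr_K(x,\lambda)$. The bound for $r$ gives $x^*\in X^*$ with $\|x-x^*\|\le Cr_K^\theta$. Its multiplier satisfies $A^T(\lambda-\lambda^*)=M(x-x^*)+O(r_K)$, and $A^T$ is injective. ∎

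**Monotonicity.** The direction space of $\mathcal A$ is $\mathcal L=\{(Ah,\eta)\mid Mh=A^T\eta\}$. The bilinear form

$$[(z,\lambda),(z',\lambda')]=\langle z,\lambda'\rangle+\langle z',\lambda\rangle$$

is positive semidefinite on $\mathcal L$. Its kernel there is the subspace

$$\mathcal L_0=\{(\xi,\eta)\in\mathcal L\mid\langle\xi,\eta\rangle=0\}=\{(Ah,\eta)\mid Mh=A^T\eta,\ (M+M^T)h=0\}.$$

Projecting onto $\mathcal L$ gives

$$\langle\xi,\eta\rangle\ge-2\|d\|\operatorname{dist}(d,\mathcal L)\qquad\text{for every }d=(\xi,\eta)\in V\times V.\tag{3}$$

For $u,u'\in S$ we have $0\le[u-u',u-u']=-2[u,u']\le0$. Hence $[u,u']=0$, $u-u'\in\mathcal L_0$, and $S$ is convex.

**The optimal partition.** We regard $V$ as a Euclidean Jordan algebra with unit $e$, scaled so that primitive idempotents have norm one. Write $L_ay=a\circ y$ and $P(a)=2L_a^2-L_{a^2}$.

Fix $u^\circ=(z^\circ,\lambda^\circ)\in\operatorname{ri}S$. Let $e_B$ and $e_N$ be the support idempotents of $z^\circ$ and $\lambda^\circ$, and let $e_T=e-e_B-e_N$. They give the orthogonal Peirce decomposition

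$$V=V_{BB}\oplus V_{BT}\oplus V_{BN}\oplus V_{TT}\oplus V_{TN}\oplus V_{NN}.$$

We denote components by $y_{BN}$, and so on. For matrices these are the usual blocks. A strictly complementary KKT point exists exactly when $e_T=0$.

Put $Q_B=Q\cap V_{BB}$, $Q_N=Q\cap V_{NN}$ and $W=V_{BB}\times V_{NN}$. Then

$$S=\mathcal A\cap(Q_B\times Q_N),\qquad \operatorname{ri}S=\mathcal A\cap(\operatorname{ri}Q_B\times\operatorname{ri}Q_N).$$

We use the following standard facts [6], and their analogues with $B$ and $N$ exchanged.

- The projections onto $V_{BB}$ and onto $V_{TT}\oplus V_{TN}\oplus V_{NN}$ preserve $Q$.
- For $a\in V_{BB}$ and $a'\in V_{NN}$, the self-adjoint operators $L_a$ and $L_{a'}$ preserve $V_{BN}$ and commute.
- On $V_{BN}\oplus V_{BT}$, $L_a$ is positive semidefinite if $a\in Q_B$, and positive definite if $a\in\operatorname{ri}Q_B$.
- For $a\in Q_B$, $a'\in V_{NN}$ and $s\in V_{BN}$,

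$$P(e_B+s)a=a+2L_as+P(s)a\in Q,\qquad P(s)a\in Q_N,\qquad\langle a',P(s)a\rangle=2\langle L_as,L_{a'}s\rangle.\tag{4}$$

For $u=(z,\lambda)\in\operatorname{ri}S$, let $\nu(u)$ be the smallest among $1$ and the positive eigenvalues of $z$ and $\lambda$. On bounded subsets of $Q\times Q$,

$$\operatorname{dist}(w,S)\le C\big(\operatorname{dist}(w,\mathcal A)+\operatorname{dist}(w,W)\big).\tag{5}$$

Indeed, the projection $w'$ of $w$ onto $\mathcal A\cap W$ satisfies such an estimate. With $t=\|w-w'\|/\nu(u^\circ)$, the point $(w'+tu^\circ)/(1+t)$ lies in $S$.

### 3.2. The criterion

Define the closed convex cone

$$\mathcal C=\{(\xi,\eta)\in\mathcal L_0\mid \xi_{NN}=\xi_{TN}=0,\ \ \eta_{BB}=\eta_{BT}=0,\ \ \xi_{TT},\eta_{TT}\in Q\}.$$

On $\mathcal C$ we have

$$\langle\xi_{BN},\eta_{BN}\rangle+\langle\xi_{TT},\eta_{TT}\rangle=0.\tag{6}$$

For $u=(z,\lambda)\in\operatorname{ri}S$, define two operators on $V_{BN}$ and a quadratic form:

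$$H_u=L_\lambda L_z^{-1},\qquad\Theta_u=L_\lambda(L_z+L_\lambda)^{-1},\qquad E_u(\xi,\eta)=\langle\xi_{BN},H_u\xi_{BN}\rangle+\langle\eta_{BN},H_u^{-1}\eta_{BN}\rangle.$$

The eigenvalues of $H_u$ are ratios of a positive eigenvalue of $\lambda$ to a positive eigenvalue of $z$. Also,

$$0\prec\Theta_u\preceq H_u,\qquad 0\prec I-\Theta_u\preceq H_u^{-1}.$$

For $\bar u\in S$, let $\mathcal T(\bar u)$ be the set of cluster points of $\Theta_u$ as $u\to\bar u$ in $\operatorname{ri}S$.

The next lemma is the main step. A violation of the Lipschitz bound at distance $R$ from $S$ can be detected at a solution lying at depth of order at least $R$ inside $S$.

**Lemma 3.2.** *Let $w_k\in\Omega\setminus S$ tend to $\bar u\in S$. Put $R_k=\operatorname{dist}(w_k,S)$, and suppose that $\varrho_k=\operatorname{dist}(w_k,\mathcal A)/R_k\to0$. Along a subsequence, there are $u_k\in\operatorname{ri}S$ tending to $\bar u$ and $d_k=(\xi^k,\eta^k)$ tending to some $d\in\mathcal C\setminus W$, such that $\nu(u_k)\ge cR_k$ and*

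$$\operatorname{dist}(d_k,\mathcal L)+\|\xi^k_{NN}\|+\|\eta^k_{BB}\|+E_{u_k}(d_k)\le C\varrho_k.\tag{7}$$

**Proof.** We drop the index from $w=(z,\lambda)$, $R$ and $\varrho$. Let $v=(z_v,\lambda_v)$ be the projection of $w$ onto $S$. Put

$$d_k=(w-v)/R,\qquad u_k=(a,a')=(1-R)v+Ru^\circ.$$

Then $\operatorname{dist}(d_k,\mathcal L)=\varrho$ and $\nu(u_k)\ge R\nu(u^\circ)$.

Since $v,w\in\Omega$, inequality (3) gives

$$0\le[v,w]=-R^2\langle\xi^k,\eta^k\rangle\le2R^2\varrho.$$

Since $u^\circ-v\in\mathcal L_0$ and $[u^\circ-v,v]=0$, we have $[u^\circ-v,w]=R[u^\circ-v,d_k]=O(R\varrho)$. Therefore

$$\langle\lambda^\circ,z\rangle+\langle z^\circ,\lambda\rangle\le CR\varrho,\qquad\langle a',z\rangle+\langle a,\lambda\rangle\le CR^2\varrho.\tag{8}$$

All four inner products are nonnegative. The first estimate therefore bounds $\xi^k_{NN}$ and $\eta^k_{BB}$ by $C\varrho$.

For $R\le1/2$ we have $z_{BB}\preceq z_v+Re_B\preceq\gamma a$, where $\gamma=\max\{2,1/\nu(u^\circ)\}$. Pairing $z$ with $P(e_N+s)a'\in Q$ and using (4) gives

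$$0\le\langle a',z\rangle+2\langle z_{BN},L_{a'}s\rangle+2\gamma\langle L_as,L_{a'}s\rangle\qquad\forall s\in V_{BN}.$$

The choice $s=-L_a^{-1}z_{BN}/(2\gamma)$ yields $\langle z_{BN},H_{u_k}z_{BN}\rangle\le2\gamma\langle a',z\rangle$. In the same way, $\langle\lambda_{BN},H_{u_k}^{-1}\lambda_{BN}\rangle\le2\gamma\langle a,\lambda\rangle$. Since $(z_{BN},\lambda_{BN})=R(\xi^k_{BN},\eta^k_{BN})$, the second estimate in (8) completes (7).

Pass to a subsequence with $d_k\to d=(\xi,\eta)$. Then $d\in\mathcal L$ and $\langle\xi,\eta\rangle\le0$, so $d\in\mathcal L_0$. Since $z_v\in V_{BB}$, we have $\xi^k_{TT}+\xi^k_{TN}+\xi^k_{NN}\in Q$. The limit has $\xi_{NN}=0$, which forces $\xi_{TN}=0$ and $\xi_{TT}\in Q$. The same argument applies to $\eta$, so $d\in\mathcal C$. Finally, (5) gives $1\le C(\varrho+\operatorname{dist}(d_k,W))$, so $d\notin W$. ∎

The following description of tangent directions is standard. We include a proof because we need the remainder and one boundary case.

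**Lemma 3.3.** *Let $u=(z,\lambda)\in S$. Let $d=(\xi,\eta)$ satisfy*

$$\xi_{NN}=\xi_{TN}=0,\quad\eta_{BB}=\eta_{BT}=0,\quad(\xi_{TT},\eta_{TT})\in\Omega,\quad L_\lambda\xi_{BN}+L_z\eta_{BN}=0.$$

*Suppose that either $u\in\operatorname{ri}S$, or $z\in\operatorname{ri}Q_B$ and $\eta=0$. Then $\Omega$ contains a curve $w(t)=u+td+O(t^2)$, $t\downarrow0$.*

**Proof.** For small $t\ge0$, the pair $\big(z+t(\xi_{BB}+\xi_{TT}),\ \lambda+t(\eta_{NN}+\eta_{TT})\big)$ lies in $\Omega$. Choose $s\in V_{BN}\oplus V_{BT}$ and $s'\in V_{TN}$ with $2L_zs=\xi_{BN}+\xi_{BT}$ and $2L_\lambda s'=\eta_{TN}$. The operator

$$D=4(L_sL_{e_B}-L_{e_B}L_s)+4(L_{s'}L_{e_N}-L_{e_N}L_{s'})$$

is a derivation of $V$ [6]. The Peirce multiplication rules give

$$Dz=\xi_{BN}+\xi_{BT},\qquad D\lambda=-L_\lambda L_z^{-1}\xi_{BN}+\eta_{TN}=\eta_{BN}+\eta_{TN}.$$

The automorphism $\exp(tD)$ preserves $Q$ and the inner product. Apply it to both members of the pair. ∎

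**Theorem 3.4.** *Let $M$ be monotone and $\bar u\in S$. A Lipschitz error bound holds at $\bar u$ if and only if, for every $\Theta\in\mathcal T(\bar u)$,*

$$(\xi,\eta)\in\mathcal C,\quad\Theta\xi_{BN}=0,\quad(I-\Theta)\eta_{BN}=0\quad\Longrightarrow\quad(\xi,\eta)\in W.\tag{9}$$

**Proof.** Suppose that the bound fails. Then Lemma 3.2 applies, and we may assume $\Theta_{u_k}\to\Theta\in\mathcal T(\bar u)$. Since $\Theta_{u_k}\preceq H_{u_k}$ and $I-\Theta_{u_k}\preceq H_{u_k}^{-1}$, estimate (7) gives

$$\langle\xi_{BN},\Theta\xi_{BN}\rangle+\langle\eta_{BN},(I-\Theta)\eta_{BN}\rangle=0.$$

Both operators are positive semidefinite, so $d$ violates (9).

Conversely, let $d=(\xi,\eta)$ violate (9), where $\Theta=\lim\Theta_{u_k}$ and $u_k\to\bar u$. The vectors $\xi_{BN}$ and $\eta_{BN}$ lie in different eigenspaces of $\Theta$, so they are orthogonal. By (6), $(\xi_{TT},\eta_{TT})\in\Omega$.

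Put $\zeta=\xi_{BN}-\eta_{BN}$. Let $d_k$ be $d$ with its $BN$ components replaced by $\big((I-\Theta_{u_k})\zeta,\,-\Theta_{u_k}\zeta\big)$. Then $d_k\to d$, and Lemma 3.3 applies to $u_k$ and $d_k$. Along the resulting curve,

$$\operatorname{dist}(w(t),\mathcal A)\le t\|d_k-d\|+O(t^2),\qquad\operatorname{dist}(w(t),S)\ge t\operatorname{dist}(d_k,W)-O(t^2).$$

A Lipschitz bound at $\bar u$ would give $\operatorname{dist}(d_k,W)\le C\|d_k-d\|$ for all large $k$. This contradicts $d\notin W$. ∎

In the relative interior of $S$, the criterion reduces to a single condition of the noncriticality type of [9,14]:

$$(\xi,\eta)\in\mathcal C,\quad\xi_{BN}=\eta_{BN}=0\quad\Longrightarrow\quad(\xi,\eta)\in W.\tag{10}$$

This condition holds automatically if $e_T=0$.

**Corollary 3.5.** *If (10) holds, then a Lipschitz bound holds at every point of $\operatorname{ri}S$, and a bound with exponent $1/2$ holds at every point of $S$. If (10) fails, no exponent above $1/2$ is valid at any point of $S$.*

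**Proof.** For $\bar u\in\operatorname{ri}S$, the set $\mathcal T(\bar u)$ consists of $\Theta_{\bar u}$ alone, whose spectrum lies in $(0,1)$. So (9) becomes (10).

If the exponent $1/2$ fails at some point, Lemma 3.2 applies with $\varrho_k=o(R_k)$. Both $H_{u_k}$ and $H_{u_k}^{-1}$ are bounded below by $c\nu(u_k)I\succeq cR_kI$. Thus (7) forces $\xi_{BN}=\eta_{BN}=0$, and (10) fails.

If $d$ violates (10), then by (6) Lemma 3.3 applies at every point of $\operatorname{ri}S$. Its curve is at distance $O(t^2)$ from $\mathcal A$ and at distance at least $ct$ from $S$. Since $\operatorname{ri}S$ is dense in $S$, the last claim follows. ∎

### 3.3. Symmetric matrices

If $M$ is symmetric, Problem (1) is the optimality condition of a convex quadratic conic program. Here the limits can be eliminated.

**Theorem 3.6.** *Let $M$ be symmetric positive semidefinite and $\bar u=(\bar z,\bar\lambda)\in S$. A Lipschitz error bound holds at $\bar u$ if and only if both of the following hold.*

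*(i) If $\xi\in A(\ker M)$, $\ \xi_{NN}=\xi_{TN}=0$, $\ \xi_{TT}\in Q$ and $\bar\lambda\circ\xi_{BN}=0$, then $\xi\in V_{BB}$.*

*(ii) If $\eta\in\ker A^T$, $\ \eta_{BB}=\eta_{BT}=0$, $\ \eta_{TT}\in Q$ and $\bar z\circ\eta_{BN}=0$, then $\eta\in V_{NN}$.*

*If either condition fails, no exponent above $1/2$ is valid at $\bar u$.*

**Proof.** Here $\mathcal L_0=A(\ker M)\times\ker A^T$. Near $\bar u$ we have $\Theta_u\succeq cL_\lambda$ and $I-\Theta_u\succeq cL_z$. Hence every $\Theta\in\mathcal T(\bar u)$ satisfies $\ker\Theta\subset\ker L_{\bar\lambda}$ and $\ker(I-\Theta)\subset\ker L_{\bar z}$. So (i) and (ii) imply (9).

Suppose that $\xi$ violates (i). Since $\mathcal L_0$ is a product, so is $S$. Thus $u=((1-\varepsilon)\bar z+\varepsilon z^\circ,\bar\lambda)\in S$ for $0<\varepsilon<1$. Apply Lemma 3.3 to $u$ and $d=(\xi,0)\in\mathcal L\setminus W$. The curve is at distance $O(t^2)$ from $\mathcal A$ and at least $ct$ from $S$. As $\varepsilon$ is arbitrarily small, no exponent above $1/2$ is valid at $\bar u$. Condition (ii) is handled by exchanging the roles of $z$ and $\lambda$. ∎

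Each KKT point is thus tested by two convex problems, but the tests vary from point to point. The following reduction is modelled on the hardness of detecting a zero principal minor [2].

**Theorem 3.7.** *It is coNP-hard to decide whether $r_K$ has a Lipschitz error bound at every KKT point of a linear SOC program with rational data. This remains true if the primal solution is unique and a strictly complementary KKT point is given.*

**Proof.** Given $F\in\{0,1\}^{m\times k}$, it is NP-complete to decide whether $Fa=\mathbf 1$ for some $a\in\{0,1\}^k$ [10]. Define the subspace

$$U=\{(\xi_+,\xi_-)\in\mathbb R^k\times\mathbb R^k\mid\xi_++\xi_-=t\mathbf 1,\ F\xi_+=t\mathbf 1\text{ for some }t\in\mathbb R\}.$$

Minimize $2\sum_ih_i$ over $h\in\mathbb R^k$ and $\xi\in U$, subject to the $2k$ SOC constraints

$$\|(1-h_i,\xi_{i\pm})\|\le1+h_i.$$

The unique solution is $(h,\xi)=0$. Its multipliers are $\lambda_{i\pm}=\sigma_{i\pm}(1,-1,0)$ with $\sigma\ge0$ and $\sigma_{i+}+\sigma_{i-}=1$. The choice $\sigma\equiv1/2$ is strictly complementary, and $V_{BN}$ consists of the third coordinates.

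Condition (ii) of Theorem 3.6 always holds, because $\bar z=z^\circ$. Condition (i) fails exactly when some nonzero $\xi\in U$ has $\sigma_{i\pm}\xi_{i\pm}=0$ for all $i$ and both signs. Hence the bound fails at some KKT point if and only if some nonzero $\xi\in U$ has $\xi_{i+}\xi_{i-}=0$ for all $i$. Such a $\xi$ has $t\ne0$, and $a=\xi_+/t$ is a binary solution of $Fa=\mathbf 1$. Conversely, a binary solution gives $\xi=(a,\mathbf 1-a)$. ∎

## 4. Exact Hölder exponents

### 4.1. Problems with a strictly complementary solution

In this subsection $e_T=0$. The point $\bar u$ itself need not be strictly complementary. For $u\in\operatorname{ri}S$, let

$$\mathcal N_u=\{(\xi,\eta)\mid\xi_{NN}=0,\ \eta_{BB}=0,\ \eta_{BN}=-H_u\xi_{BN}\},$$

the tangent space of $\Omega$ at $u$. It contains $W$. Define

$$\chi(u)=\min\{\operatorname{dist}(d,\mathcal L)\mid d\in\mathcal N_u,\ d\perp\mathcal L\cap W,\ \|d\|=1\},$$

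with $\chi(u)=1$ if there is no such $d$. By (3), every unit vector $d\in\mathcal N_u$ satisfies

$$E_u(d)=-2\langle\xi,\eta\rangle\le4\operatorname{dist}(d,\mathcal L).\tag{11}$$

Thus $\mathcal N_u\cap\mathcal L=\mathcal L\cap W$, and $\chi(u)\in(0,1]$ is the sine of the Friedrichs angle between $\mathcal N_u$ and $\mathcal L$.

We need a version of the Brøndsted–Rockafellar principle for monotone operators (compare [1]).

**Lemma 4.1.** *Let $g$ be a closed proper convex function on $V$, and $\Gamma=\{(z,\lambda)\mid-\lambda\in\partial g(z)\}$. Let $w=(z,\lambda)$ satisfy $g(z)+g^*(-\lambda)+\langle z,\lambda\rangle\le\varepsilon$, and let $0<\tau<1$. Then some $w'\in\Gamma$ satisfies*

$$\|w'-w\|\le\sqrt{2\varepsilon/\tau},\qquad\operatorname{dist}(w'-w,\mathcal L)\le\sqrt{2\varepsilon\tau}.$$

**Proof.** The space $\{(h,\eta)\mid Mh=A^T\eta\}$ has dimension $\dim V+\dim(\ker M^T\cap\ker A)$. It maps onto $\mathcal L$ with kernel $(\ker M\cap\ker A)\times\{0\}$. Monotonicity gives $\ker M=\ker M^T$, so $\dim\mathcal L=\dim V$.

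The subspace $\mathcal L_\tau=\{(\xi,\eta)\mid(\xi-\tau\eta,\eta-\tau\xi)\in\mathcal L\}$ has the same dimension. On it,

$$2\langle\xi,\eta\rangle\ge\tau\|(\xi,\eta)\|^2.$$

It is therefore the graph of a strongly monotone linear map $G$ on $V$. The inclusion $0\in\lambda+G(z'-z)+\partial g(z')$ has a solution, which gives $w'=(z',\lambda')\in\Gamma$ with $w'-w\in\mathcal L_\tau$.

Adding the inequalities $g(z)\ge g(z')-\langle\lambda',z-z'\rangle$ and $g^*(-\lambda)\ge-\langle\lambda,z'\rangle-g(z')$ gives $\langle z'-z,\lambda'-\lambda\rangle\le\varepsilon$. Hence $\tau\|w'-w\|^2\le2\varepsilon$. Finally, $\operatorname{dist}(w'-w,\mathcal L)\le\tau\|w'-w\|$. ∎

**Theorem 4.2.** *Let $M$ be monotone, and suppose that a strictly complementary KKT point exists. For $\bar u\in S$ and $\omega\in[0,1]$, an error bound with exponent $1/(1+\omega)$ holds at $\bar u$ if and only if*

$$\liminf_{u\to\bar u,\ u\in\operatorname{ri}S}\ \frac{\chi(u)}{\nu(u)^\omega}>0.\tag{12}$$

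By Corollary 3.5 the exponent $1/2$ is always valid here, so (12) determines all valid exponents.

**Proof.** *Sufficiency.* Suppose that the bound fails. Then Lemma 3.2 applies with $\varrho_k=o(R_k^\omega)$. Delete the components $\xi^k_{NN}$ and $\eta^k_{BB}$ from $d_k$; estimate (7) remains true.

Let $g(\xi)=\frac12\langle\xi_{BN},H_{u_k}\xi_{BN}\rangle$ if $\xi_{NN}=0$, and $g(\xi)=+\infty$ otherwise. Then $\Gamma=\mathcal N_{u_k}$, and

$$g(\xi^k)+g^*(-\eta^k)+\langle\xi^k,\eta^k\rangle\le E_{u_k}(d_k)\le C\varrho_k.$$

Apply Lemma 4.1 with $\tau=\Lambda\varrho_k$, where $\Lambda$ is a large fixed number. We obtain $d_k'\in\mathcal N_{u_k}$ with $\|d'_k-d_k\|\le C/\sqrt\Lambda$ and $\operatorname{dist}(d_k',\mathcal L)=O(\varrho_k)$. Since $d_k\to d\notin W$, we can fix $\Lambda$ so that $\operatorname{dist}(d_k',W)\ge c$. Removing the component of $d_k'$ in $\mathcal L\cap W$ and normalizing gives

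$$\chi(u_k)=O(\varrho_k)=o(\nu(u_k)^\omega).$$

So (12) fails.

*Necessity.* Suppose that the bound holds, but $\chi(u)=o(\nu(u)^\omega)$ along a sequence $u=(z,\lambda)\to\bar u$. Write $\chi,\nu$ for these values, and let $d=(\xi,\eta)$ attain $\chi$. Since

$$1=\operatorname{dist}(d,\mathcal L\cap W)\le C(\chi+\operatorname{dist}(d,W))$$

and $\chi\to0$, we have $\operatorname{dist}(d,W)\ge c$.

Put $t=\beta\nu$, where $\beta\in(0,1/2]$ is small and fixed. Define

$$a=z+t\xi_{BB},\quad a'=\lambda+t\eta_{NN},\quad s=\tfrac t2L_a^{-1}\xi_{BN},\quad s'=\tfrac t2L_{a'}^{-1}\eta_{BN}.$$

Then $z/2\preceq a\preceq2z$ and $\lambda/2\preceq a'\preceq2\lambda$. Since operators coming from $V_{BB}$ commute with those coming from $V_{NN}$, it follows that $L_{a'}L_a^{-1}\preceq4H_u$ and $L_aL_{a'}^{-1}\preceq4H_u^{-1}$. By (4),

$$\hat w=(\hat z,\hat\lambda)=\big(a+t\xi_{BN}+P(s)a,\ \ a'+t\eta_{BN}+P(s')a'\big)\in Q\times Q.$$

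By (4) and (11),

$$\langle a',P(s)a\rangle+\langle a,P(s')a'\rangle\le2t^2E_u(d)\le8t^2\chi.$$

Since $P(s)a\in Q_N$ and $a'\succeq(\nu/2)e_N$, this gives $\|P(s)a\|=O(t\chi)$. The same estimate holds for $P(s')a'$. Using $\langle\xi_{BN},\eta_{BN}\rangle\le0$, we conclude that

$$\hat w=u+td+O(t\chi),\qquad\langle\hat z,\hat\lambda\rangle\le8t^2\chi.$$

Apply Lemma 4.1 to $\hat w$, with $g$ the indicator function of $Q$ and $\tau=\Lambda\chi$. We obtain $w\in\Omega$ with $\|w-\hat w\|\le4t/\sqrt\Lambda$ and $\operatorname{dist}(w,\mathcal A)=O(t\chi)$. For a large fixed $\Lambda$, we have $\operatorname{dist}(w,S)\ge\operatorname{dist}(w,W)\ge ct$ and $\|w-u\|\le2\beta$.

If $\beta$ is small, the error bound applies to $w$ and gives $t^{1+\omega}\le Ct\chi$. Thus $\chi\ge c\nu^\omega$, a contradiction. ∎

### 4.2. Second-order cone constraints

Now let $Q$ be a product of second-order cones and half-lines. We no longer assume $e_T=0$.

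Let $\mathcal E$ be the set of blocks $j$ in which both $z_j^\circ$ and $\lambda_j^\circ$ are nonzero. For $j\in\mathcal E$ and $u\in S$,

$$z_j=\mu_j(u)f_j,\qquad\lambda_j=\sigma_j(u)f'_j,$$

where $f_j,f_j'$ are fixed orthogonal unit vectors on the boundary of the cone. The space $V_{BN}$ is the sum of the spaces $\{f_j,f_j'\}^\perp$ within these blocks. On the $j$-th summand, $H_u$ is multiplication by $\sigma_j/\mu_j$.

For $d=(\xi,\eta)\in\mathcal C$, let $I(d)$ and $J(d)$ be the sets of blocks in which $\xi_{BN}$ and $\eta_{BN}$, respectively, are nonzero. Let

$$\mathcal P=\{(I(d),J(d))\mid d\in\mathcal C\setminus W,\ I(d)\cap J(d)=\emptyset\}.$$

This set has at most $3^{|\mathcal E|}$ elements. For $u\in\operatorname{ri}S$, define

$$\phi(u)=\min\Big\{1,\ \min_{(I,J)\in\mathcal P}\ \max\Big\{\max_{j\in I}\frac{\sigma_j(u)}{\mu_j(u)},\ \max_{j\in J}\frac{\mu_j(u)}{\sigma_j(u)}\Big\}\Big\}.$$

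An empty maximum is $0$ and an empty minimum is $+\infty$.

**Theorem 4.3.** *Let $M$ be monotone, let $Q$ be a product of second-order cones and half-lines, and let $\bar u\in S$. The limits below are taken as $u\to\bar u$ in $\operatorname{ri}S$.*

*(a) A Lipschitz error bound holds at $\bar u$ if and only if $\liminf\phi(u)>0$.*

*(b) Suppose that a strictly complementary KKT point exists, and let $\omega\in[0,1]$. An error bound with exponent $1/(1+\omega)$ holds at $\bar u$ if and only if $\liminf\phi(u)/\nu(u)^\omega>0$.*

**Proof.** (a) On block $j$, the operator $\Theta_u$ is the scalar $\sigma_j/(\mu_j+\sigma_j)$. So $d\in\mathcal C\setminus W$ violates (9) for some $\Theta$ exactly when, along one sequence $u\to\bar u$,

$$\sigma_j/\mu_j\to0\quad(j\in I(d)),\qquad\mu_j/\sigma_j\to0\quad(j\in J(d)).$$

This forces $I(d)\cap J(d)=\emptyset$. Since $\mathcal P$ is finite, the claim follows from Theorem 3.4.

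(b) By Theorem 4.2, it suffices to show that $\chi$ and $\phi$ are comparable.

For each $(I,J)\in\mathcal P$, fix a corresponding $d\in\mathcal C\setminus W$. In each block $j\in I$, replace the zero component of $\eta_{BN}$ by $-\sigma_j/\mu_j$ times the component of $\xi_{BN}$. Do the symmetric replacement for $j\in J$. The new vector lies in $\mathcal N_u$ and is no closer to $W$ than $d$ is. Its distance to $\mathcal L$ is at most $C$ times the largest ratio used. Hence $\chi\le C\phi$.

Conversely, suppose that $\chi(u_k)/\phi(u_k)\to0$. The unit vectors attaining $\chi(u_k)$ converge along a subsequence to some $d\in\mathcal L$ with $d\perp\mathcal L\cap W$. By (11), $d\in\mathcal C\setminus W$. Also by (11), $\sigma_j/\mu_j=O(\chi(u_k))$ for $j\in I(d)$, and $\mu_j/\sigma_j=O(\chi(u_k))$ for $j\in J(d)$. Thus $(I(d),J(d))\in\mathcal P$ and $\phi(u_k)=O(\chi(u_k))$, a contradiction. ∎

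Part (a) involves only convex problems. Whether some $d\in\mathcal C\setminus W$ has $I(d)\subset I$ and $J(d)\subset J$ is a homogeneous conic linear problem. For each such disjoint pair $(I,J)$, the criterion asks that, for some $\varepsilon>0$, no $u\in\operatorname{ri}S$ within distance $\varepsilon$ of $\bar u$ satisfy

$$\sigma_j\le\varepsilon\mu_j\quad(j\in I),\qquad\mu_j\le\varepsilon\sigma_j\quad(j\in J).$$

**Corollary 4.4.** *Every rational number in $[1/2,1]$ is the best exponent of $r_K$ at some KKT point of a monotone AVI with SOC constraints that has a strictly complementary KKT point. Values in $(1/2,1)$ occur also for $r$, with $M$ skew-symmetric and $A$ of full row rank.*

**Proof.** Example 2.1 and Corollary 3.5 give the two endpoints.

In Example 2.2, the set $\mathcal E$ consists of the block $y$, with $\mu=s_l$ and $\sigma=s_k$. The variable $y_3$ does not occur in $F$, and the third component of $F_y$ vanishes. Hence $\mathcal P=\{(\mathcal E,\emptyset)\}$ and $\phi=\min\{1,s_k/s_l\}$.

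On $\operatorname{ri}S$ the sequence $s_0,\dots,s_k$ is positive and log-convex, so $s_l\le s_k^{l/k}$. Since $\nu\le\min\{1,s_k\}$, we get $\phi\ge\nu^{1-l/k}$. Theorem 4.3(b) gives the exponent $k/(2k-l)$, and Example 2.2 shows that it cannot be improved. These numbers exhaust the rationals in $(1/2,1)$. ∎

In Example 2.2 no solution has $\sigma=0<\mu$, yet $\sigma/\mu$ tends to zero along solutions approaching $s=0$. This is the role of the limits in Theorem 3.4. By Corollary 3.5 and Theorem 3.6, a best exponent strictly between $1/2$ and $1$ can occur only on the relative boundary of $S$, and only for nonsymmetric $M$.

## 5. Conclusion

For monotone AVIs with SOC or semidefinite constraints, we have characterized the Lipschitz error bound at every KKT point. When a strictly complementary KKT point exists, we have also determined the exact Hölder exponent at every KKT point. Two cases are not settled here. One is the projection residual when $A$ does not have full row rank. The other is the exact exponent when the Lipschitz bound fails and no strictly complementary KKT point exists.
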